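# A Short Proof of Declining Thresholds under Stochastic Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

Without a deadline, a Bayes-optimal observer choosing between two hypotheses samples until the posterior reaches a fixed threshold. Frazier and Yu showed that under a stochastic deadline the continuation regions are empty or closed intervals, and shrink over time. Their result assumes that observations are i.i.d. and costly, that the deadline is independent of them and has a non-decreasing hazard rate, and that missing it costs at least as much as a random guess. We give a short, self-contained proof under the same assumptions. The regions shrink because an observer can imitate a more urgent deadline by setting a random alarm and guessing when it rings. They are closed intervals because losses are non-negative. The proof uses no Bellman equation, backward induction, horizon truncation, concavity or optimal policy. We also show that the hazard rate condition cannot be weakened if the conclusion is to hold for all observation densities and admissible costs.

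## 1 Introduction

The sequential probability ratio test is the optimal way to decide between two simple hypotheses when observations are costly and time is unlimited [1, 2]. A fixed deadline makes its two thresholds move toward each other [3]. Motivated by timing uncertainty in perceptual decisions, Frazier and Yu [4] extended this to random deadlines with non-decreasing hazard rate. Their proof rests on four lemmas. It compares deadlines by backward induction and a limit over finite horizons, shifts an optimal policy in time, and obtains the interval shape by integrating one-sided derivatives of a concave function. Later work on random horizons treats other objectives [5, 6] and deadlines that depend on the hypothesis [7, 8].

In this work, we derive the theorem of [4] from two elementary inequalities, each proved one policy at a time. The first compares two priors. It starts from the linearity of a policy's risk in the prior, as do [1, 2, 4]. The second compares two deadlines. The principle that a less urgent deadline lowers the cost is already in [4], and it is closely related to the result of Quah and Strulovici [9] that a more patient agent attains a higher value in a stopping problem. We prove it by imitating a worse situation through private randomization, a device familiar from Blackwell's comparison of experiments [10]. The imitation uses the standard fact from reliability theory that raising a hazard rate amounts to adding an independent competing risk (see [11] for the hazard rate order). Our contribution is the proof assembled from these ideas. We give the model and the proof (Sec. 2), and then work through examples that can be solved exactly (Sec. 3).

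## 2 Testing under a Stochastic Deadline

We use the model of [4]. A hypothesis $\theta\in\{0,1\}$ equals 1 with probability $p^0$. Given $\theta$, the observations $\mathbf{x}=(x^1,x^2,\ldots)$ are i.i.d. with density $f_\theta$. We write $p^t\triangleq\mathbb{P}\{\theta=1\mid x^1,\ldots,x^t\}$, and use $\langle\cdot\rangle$ for expectation.

The deadline $D$ is independent of $(\theta,\mathbf{x})$ and may be infinite. As in [4], time is charged in whole steps, so $D$ is integer-valued when finite, and a continuous deadline is rounded up.

A policy is a pair $(\sigma,\delta)$. Here $\sigma$ is a stopping time of the observations, possibly infinite, and $\delta\in\{0,1\}$ is an answer based on the observations up to $\sigma$. Each time step costs $c>0$, an error costs 1, and missing the deadline costs $d\ge 1/2$. The loss is

$$l(\sigma,\delta;\theta,D)\triangleq c\min(\sigma,D)+\mathbf{1}_{\{\sigma<D\}}\mathbf{1}_{\{\delta\ne\theta\}}+d\,\mathbf{1}_{\{\sigma\ge D\}}.$$

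Let $s_t\triangleq\mathbb{P}\{D>t+1\mid D>t\}$, with $s_t\triangleq0$ if $\mathbb{P}\{D>t\}=0$. The hazard rate $1-s_t$ is assumed to be non-decreasing:

$$s_0\ge s_1\ge s_2\ge\cdots. \tag{H}$$

This is the case $u=1$ of the standing assumption of [4], stated in their Sec. 4, that $\mathbb{P}\{D>t+u\mid D>t\}$ is non-increasing in $t$ for each $u$.

### 2.1 Comparing Priors and Deadlines

The costs of stopping and of continuing at time $t$ with belief $p$ are

$$\overline{Q}(t,p)\triangleq ct+\min(p,1-p),\qquad Q(t,p)\triangleq\inf_{\sigma\ge t+1,\,\delta}\langle l(\sigma,\delta;\theta,D)\mid D>t,\ p^t=p\rangle .$$

The *continuation region* is $C^t\triangleq\{p\in[0,1]:Q(t,p)\le\overline{Q}(t,p)\}$. This is the set used in the proof of the theorem in [4]; the inequality is misprinted where that paper first defines it. If $\mathbb{P}\{D>t\}=0$, no decision remains to be made and we set $C^t\triangleq\emptyset$. Our goal is to show that $C^t$ is empty or a closed interval (from Lemma 1), and that it shrinks with $t$ (from Lemma 2).

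We first restart the clock. For any deadline $R\in\{1,2,\ldots,\infty\}$ independent of $(\theta,\mathbf{x})$, let

$$W(p,R)\triangleq\inf_{\sigma\ge1,\,\delta}\langle l(\sigma,\delta;\theta,R)\rangle_p ,$$

where the subscript gives the prior. This depends on $R$ only through its distribution, and $W\ge c$ because the first step is always paid for. When $\mathbb{P}\{D>t\}>0$, let $R_t$ have the distribution of $D-t$ given $D>t$, so that

$$\mathbb{P}\{R_t>n\}=s_ts_{t+1}\cdots s_{t+n-1}. \tag{1}$$

Given $D>t$ and the first $t$ observations, what remains is a fresh copy of the problem, with prior $p^t$, deadline $R_t$, and a cost $ct$ already incurred. Thus $Q(t,p)=ct+W(p,R_t)$, and

$$C^t=\{p\in[0,1]:W(p,R_t)\le\min(p,1-p)\}. \tag{2}$$

**Lemma 1.** *For all $p,q\in(0,1)$,*

$$W(p,R)\le\max\left\{\frac pq,\frac{1-p}{1-q}\right\}W(q,R).$$

*Proof.* Call the maximum $K$. The expected loss of a fixed policy under prior $p$ is $(1-p)L_0+pL_1$, where $L_k\ge0$ is its expected loss given $\theta=k$ and does not depend on the prior. This is at most $K\,[(1-q)L_0+qL_1]$. Take the infimum over policies. $\square$

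The next lemma says that a second, independent deadline cannot help the observer.

**Lemma 2.** *If $A\in\{1,2,\ldots,\infty\}$ is independent of $(R,\theta,\mathbf{x})$, then $W(p,R)\le W(p,\min(R,A))$ for all $p\in[0,1]$.*

*Proof.* Fix a policy $(\sigma,\delta)$ with $\sigma\ge1$, and let $B\in\{0,1\}$ be a fair coin independent of everything else. An observer facing $R$ can follow this policy while using $A$ as an alarm, and answer $B$ if the alarm rings. That is, let $\sigma'\triangleq\min(\sigma,A)$, and let $\delta'\triangleq\delta$ if $\sigma<A$ and $\delta'\triangleq B$ otherwise.

Compare $(\sigma',\delta')$ under deadline $R$ with $(\sigma,\delta)$ under deadline $\min(R,A)$. Both trials last $\min(\sigma,A,R)$ steps. They also end in the same way, except on the event $E\triangleq\{A\le\sigma,\ A<R\}$, where the first answers $B$ and the second misses its deadline. The coin is wrong with probability $1/2$, independently of $E$, so

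$$\langle l(\sigma',\delta';\theta,R)\rangle_p=\langle l(\sigma,\delta;\theta,\min(R,A))\rangle_p-\left(d-\tfrac12\right)\mathbb{P}(E).$$

For each fixed value of $(A,B)$, the pair $(\sigma',\delta')$ is an ordinary policy with $\sigma'\ge1$. Since $(A,B)$ is independent of $(R,\theta,\mathbf{x})$, the left side is an average of expected losses of such policies, and so is at least $W(p,R)$. Now use $d\ge1/2$ and take the infimum over $(\sigma,\delta)$. $\square$

The main theorem follows by choosing an alarm that makes the deadline one step older.

**Theorem** (Frazier and Yu [4]). *Let $c>0$ and $d\ge1/2$, and assume (H). For each $t\in\mathbb{N}$, the region $C^t$ is empty or a closed interval, and $C^{t+1}\subseteq C^t$.*

*Proof.* We begin with the inclusion. We may assume $\mathbb{P}\{D>t+1\}>0$, since otherwise $C^{t+1}$ is empty. Then $s_t>0$, and by (H) the ratio $s_{t+n}/s_t$ is non-increasing in $n$ and equals 1 at $n=0$. Hence there is an independent $A\in\{1,2,\ldots,\infty\}$ with $\mathbb{P}\{A>n\}=s_{t+n}/s_t$. By Eq. 1,

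$$\mathbb{P}\{\min(R_t,A)>n\}=s_t\cdots s_{t+n-1}\cdot\frac{s_{t+n}}{s_t}=\mathbb{P}\{R_{t+1}>n\}.$$

Lemma 2 gives $W(p,R_t)\le W(p,R_{t+1})$, and so $C^{t+1}\subseteq C^t$ by Eq. 2.

Now suppose $C^t\neq\emptyset$, and let $a\triangleq\inf C^t$ and $b\triangleq\sup C^t$. Since $W\ge c$, Eq. 2 gives $0<a\le b<1$. Fix $p\in[a,b]$. For every $q\in C^t$, Lemma 1 and Eq. 2 give

$$W(p,R_t)\le\max\left\{\frac pq,\frac{1-p}{1-q}\right\}\min(q,1-q).$$

The right side is continuous in $q\in(0,1)$, so the bound also holds at $q=a$ and at $q=b$. At $q=a$ the maximum is $p/a$, so $W(p,R_t)\le p$. At $q=b$ it is $(1-p)/(1-b)$, so $W(p,R_t)\le1-p$. Thus $p\in C^t$, and $C^t=[a,b]$. $\square$

We add a converse, which shows that (H) cannot be replaced by any weaker condition on the deadline alone.

**Proposition.** *If $s_{t+1}>s_t$ for some $t$, then there are $f_0$, $f_1$, $c>0$ and $d\ge1/2$ for which $C^{t+1}\not\subseteq C^t$.*

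*Proof.* Let the observations be noiseless, so that $x^1=\theta$. Under deadline $R_u$, every policy with $\sigma\ge1$ pays at least $c$, and also pays $d$ if $R_u=1$. The policy $\sigma=1$, $\delta=x^1$ pays nothing more. So whenever $\mathbb{P}\{D>u\}>0$,

$$C^u=\{p:w_u\le p\le1-w_u\},\qquad w_u\triangleq c+d(1-s_u). \tag{3}$$

This applies to $u=t$ and $u=t+1$, because $s_{t+1}>0$. Take $d=1/2$ and $s_t/2<c<s_{t+1}/2$. Then $w_t>1/2>w_{t+1}$, so $C^t$ is empty and $C^{t+1}$ is not. $\square$

## 3 Exact Examples

The alarm has a simple form in the two classical cases. For a fixed deadline $D=T$ and $t\le T-2$, it is $A=T-t-1$, and the observer just gives up one step early. For a geometric or infinite deadline, it never rings. In that case $R_t$ and $R_{t+1}$ have the same distribution, and the thresholds are constant.

With noiseless observations, Eq. 3 gives the regions in closed form. We take $c=.05$ and $d=1$.

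If $D$ is uniform on $\{1,\ldots,10\}$, then (H) holds and $w_t=.05+1/(10-t)$. The regions narrow from $C^0=[.15,.85]$ through $C^5=[.25,.75]$ to $C^8=\emptyset$.

If $D$ is 2 or 10 with equal probability, then (H) fails. Here $C^1=\emptyset$ but $C^2=[.05,.95]$, so an observer who survives the early deadline becomes willing to wait again.

If $D$ is geometric with $s_t=.9$, then $C^t=[.15,.85]$ for every $t$, although $D$ is finite almost surely. The separate proposition in [4], that an almost surely finite deadline forces some $C^t$ to be empty, therefore needs a further hypothesis. Its proof takes the hazard rate to tend to 1, and is valid when it does. The main theorem does not depend on that proposition.

## 4 Discussion

In this work, we reproved the theorem of Frazier and Yu under its original assumptions, including unbounded and infinite deadlines. Apart from the proof in [4], the shortest route we know is the textbook one used for fixed deadlines in [3]. It establishes Bellman's equation, carries monotonicity in time and concavity in the belief through a backward induction, shows that the truncated values converge, and reads off the shape of the region. The present argument needs none of these steps. The alarm handles all future times at once, and Lemma 1 yields the interval and its closedness together.

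The proof also shows what each assumption does. The interval shape uses only non-negative losses and $c>0$, so it holds for every independent deadline and every $d\ge0$. Condition (H) says exactly that the ratios $s_{t+n}/s_t$ are the tail probabilities of an alarm. The condition $d\ge1/2$ says that guessing when the alarm rings is no worse than missing the deadline. The number of hypotheses enters the nesting argument only through this guess. Replacing the coin by a fair die therefore shows that, under (H), the continuation regions for $M$ hypotheses with unit error cost are nested whenever $d\ge1-1/M$.

## References

[1] Wald, A & Wolfowitz, J (1948). Optimum character of the sequential probability ratio test. *Ann. Math. Statist.* **19**: 326-39.

[2] Arrow, K J, Blackwell, D & Girshick, M A (1949). Bayes and minimax solutions of sequential decision problems. *Econometrica* **17**: 213-44.

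[3] Bertsekas, D P (1995). *Dynamic Programming and Optimal Control.* Athena Scientific.

[4] Frazier, P I & Yu, A J (2007). Sequential hypothesis testing under stochastic deadlines. *Advances in Neural Information Processing Systems* **20**.

[5] Dayanik, S & Yu, A J (2013). Reward-rate maximization in sequential identification under a stochastic deadline. *SIAM J. Control Optim.* **51**.

[6] Novikov, A & Palacios-Soto, J L (2020). Sequential hypothesis tests under random horizon. *Sequential Analysis* **39**.

[7] Ekström, E & Wang, Y (2022). Stopping problems with an unknown state. arXiv:2206.10973.

[8] Campbell, S, Gaitsgori, G, Groenewald, R & Karatzas, I (2025). Grab it before it's gone: testing uncertain rewards under a stochastic deadline. arXiv:2503.06856.

[9] Quah, J K-H & Strulovici, B (2013). Discounting, values, and decisions. *J. Polit. Econ.* **121**: 896-939.

[10] Blackwell, D (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* **24**: 265-72.

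[11] Shaked, M & Shanthikumar, J G (2007). *Stochastic Orders.* Springer.
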